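# Exponential lower bounds for Gibbs sampling under cumulative shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the cumulative shrinkage process, a Gibbs sampler learns the number of factors by allocating each column of loadings to a spike or a slab. We show that this allocation can freeze for exponentially many cycles when the number of variables $p$ exceeds the sample size $n$. Our bounds concern chains started from the posterior conditioned on the number of active factors, and allow arbitrary valid updates of the other parameters. We first bound the probability of deleting a factor, in finite samples and for every dataset. We then obtain exact exponential rates of deletion and activation, assuming a fixed truncation, a correctly specified model with random loadings and variances, a spike variance of order $1/n$, and $n\log n\ll p\le e^{o(n)}$. Finally, we show that retuning the spike does not remove the obstruction. In a one-factor model, for instance with unit-variance loadings and $p=n^4$, every spike variance not exceeding the slab scale admits a start from which finding the true dimension takes $\exp\{n/(2e)-o(n)\}$ cycles. The constant $1/(2e)$ is optimal for this class of samplers.

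*Some key words:* Cumulative shrinkage process; Factor analysis; Gibbs sampler; Metastability; Spike and slab

## 1. Introduction

Legramanti, Durante and Dunson (2020) introduced the cumulative shrinkage process as a prior for over-complete factorizations. Their Gibbs sampler recovered the number of factors in simulations with $p\le n=100$, with little sensitivity to the hyper-parameters, although they warned against very small spike variances. Factor models are often fitted with $p$ much larger than $n$, and we ask how far this behaviour can extend to that setting.

The model is $y_i=\Lambda\eta_i+\epsilon_i$ $(i=1,\ldots,n)$, where $\eta_i\sim N_H(0,I)$, $\epsilon_i\sim N_p(0,\Sigma)$, and $\Sigma$ is diagonal with independent $\mathrm{InvGa}(a_\sigma,b_\sigma)$ entries. Let $v_1,\ldots,v_{H-1}$ be independent $\mathrm{Beta}(1,\alpha)$ variables, and set $v_H=1$ and $\pi_h=1-\prod_{l\le h}(1-v_l)$. Given $v$, draw independent labels with $\mathrm{pr}(z_h\le l\mid v)=\pi_l$, and let $c_h=1(z_h>h)$. The columns of $\Lambda$ follow
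$$
(\lambda_h\mid\theta_h)\sim N_p(0,\theta_hI),\qquad(\theta_h\mid c_h)\sim c_hP_0+(1-c_h)\delta_{\theta_\infty},\qquad P_0=\mathrm{InvGa}(a,b),
$$
with $\theta_\infty>0$. The number of active factors is $H^*=\sum_hc_h\le H-1$. We write $\Pi$ for the posterior, $\Pi(k)$ for the posterior probability of $H^*=k$, and $\Pi_k$ for the posterior conditioned on this event. Step 4 of Algorithm 1 in Legramanti et al. (2020) redraws $z$ given $(\Lambda,v)$, with $\theta$ integrated out. Our results apply to every sampler that changes $H^*$ only in this way.

**Definition 1.** *A loading-based sampler is a Markov chain on $(\Lambda,\eta,\Sigma,v,z)$ whose cycle consists of step 4, followed by any kernel that leaves $\Pi$ invariant and does not change $H^*$. The ideal sampler is the one whose second kernel is an exact draw from $\Pi_{H^*}$.*

The class contains Algorithm 1, together with its refinements by rescaling, rotation, relabelling or Hamiltonian moves at fixed $H^*$. Section 2 gives a bound on deletions that holds for all data. Section 3 gives exact rates in a random-loading model, and a lower bound that holds across spike variances. It also shows that a different update of the indicators crosses the same barriers at once. Proofs are in the Appendix.

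Two earlier observations are closest to ours. Scheipl et al. (2012) reported that samplers for block spike and slab priors in regression stick at the spike, and proposed a parameter expansion, which Kowal and Canale (2023) adapted to cumulative shrinkage. Ma and Liu (2022) showed that diffuse priors inflate the loadings when these outnumber the observations; the same imbalance drives our Theorem 1. For related priors, Frühwirth-Schnatter (2023) noted that classification based on a whole column becomes very informative as $p$ grows, and Grushanina (2026) derived a conditional activation boundary. We know of no published quantitative lower bound for the cumulative shrinkage sampler. Our use of bottlenecks is classical (Lawler and Sokal, 1988); see Woodard and Rosenthal (2013) and Yang et al. (2016) for other statistical applications.

All the lower bounds start the chain from some $\Pi_k$. They therefore bound worst-case convergence times, and describe a chain that has equilibrated at a given dimension. They do not exclude a chain passing through the true dimension during an initial transient, and they do not contradict the simulations of Legramanti et al. (2020).

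## 2. General properties of the indicator update

Throughout, let
$$
B=b/\theta_\infty,\quad M=a+n/2,\quad N=a+p/2,\quad\kappa=n\theta_\infty/(2b),\quad\psi(x)=x-1-\log x.
$$
Denote by $f_\theta$ the $N_p(0,\theta I)$ density, so that $f_\infty=f_{\theta_\infty}$ is the spike and $f_*=\int f_\theta P_0(d\theta)$ is the slab. Given $(\Lambda,v)$, step 4 draws the indicators independently. The odds of $c_h=0$ are $R(\lambda_h)\pi_h/(1-\pi_h)$, where $R=f_\infty/f_*$. With $X=(b+\|\lambda\|^2/2)/\theta_\infty$, direct integration and Stirling's lower bound give
$$
R(\lambda)=\frac{\Gamma(a)e^B}{B^a}\,\frac{X^Ne^{-X}}{\Gamma(N)}\le\frac{\Gamma(a)}{B^a}\Big(\frac N{2\pi}\Big)^{1/2}\exp\{B-N\psi(X/N)\}.\tag{1}
$$

For a state drawn from $\Pi_k$, let $d_k$ and $u_k$ be the expected numbers of columns that step 4 deactivates and activates, respectively. In particular, $d_0=u_{H-1}=0$.

**Lemma 1.** *For a loading-based sampler started from $\Pi_k$, the probability that $H^*$ changes within $t$ cycles is at most $t(d_k+u_k)$.*

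Let $L_k(\lambda)$ be the density of the data when one column equals $\lambda$, $k-1$ columns come from the slab and $H-k$ come from the spike, all other parameters being integrated out. The marginal likelihoods of $H^*=k$ and $H^*=k-1$ are $m_k=\int f_*L_k$ and $m_{k-1}=\int f_\infty L_k$. Hence $\Pi(k)\propto q_km_k$, where $q_k$ is the prior probability of $H^*=k$.

**Lemma 2.** *For $1\le k\le H-1$,*
$$
q_km_kd_k=q_{k-1}m_{k-1}u_{k-1}\le\int\min\{kq_kf_*,\,(H-k)q_{k-1}f_\infty\}\,L_k.\tag{2}
$$
*The common value of the first two terms lies between two positive multiples of $O_k=\int\min(f_*,f_\infty)L_k$, with constants depending only on $H$ and $\alpha$.*

A column enters the likelihood only through its product with an $n$-dimensional Gaussian score. Consequently, no dataset can shrink the variance of an active column much below $2b/n$. If the spike lies well below this value, deletion is almost impossible.

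**Theorem 1.** *Let $p>n$ and $1\le k\le H-1$. For every dataset and every $x$ with $1\le x\le B/M$,*
$$
d_k\le k\exp\Big\{-M\psi\Big(\frac B{Mx}\Big)\Big\}+(H-k)\frac{q_{k-1}}{q_k}\frac{\Gamma(a)}{B^a}\Big(\frac N{2\pi}\Big)^{1/2}\exp\{B-N\psi(x)\}.\tag{3}
$$
*Moreover, $q_{H-2}/q_{H-1}\le H^2/(2\alpha)$.*

**Corollary 1.** *Fix $a,b,\alpha$, and let $n\to\infty$ with $2\le H\le p+1$, $\log p=o(n)$, $n/p\to\gamma\in[0,1)$ and $\kappa\to\kappa_0\in(0,1)$. If $1-\kappa_0+\kappa_0\log\kappa_0>\gamma$, there is $c>0$ such that a loading-based sampler started from $\Pi_{H-1}$ deletes no factor in $e^{cn}$ cycles, with probability tending to one uniformly over datasets.*

When $\gamma=0$, the condition holds for every $\kappa_0<1$. The bound is also effective at ordinary sample sizes. Take $n=100$, $p=5000$, $H=p+1$, $\alpha=5$, $a=b=2$ and $\theta_\infty=0.01$. Setting $x=1.5$ in (3) gives $d_{H-1}<5\times10^{-11}$. Hence, whatever the data, a run of 15 000 cycles from $\Pi_{H-1}$ reports 5000 active factors throughout, except with probability below $10^{-6}$. This applies equally to the adaptive Algorithm 2 of Legramanti et al. (2020) if its truncation is capped at $p+1$, because adaptation then has no effect until the first deletion.

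## 3. Escape times in high dimensional Gaussian factor models

### 3.1. Data-generating model and exact rates

We now consider a correctly specified model in which the true factors are easy to detect.

**Condition 1.** *The hyper-parameters $a,b,\alpha,a_\sigma,b_\sigma$ and the integers $0\le H_0\le H-2$ are fixed. As $n\to\infty$, $p/(n\log n)\to\infty$ and $\log p=o(n)$. The data follow a Gaussian factor model with $H_0$ factors. Its residual variances are independent $\mathrm{InvGa}(a_\sigma,b_\sigma)$, and its loadings are independent $N(0,s)$, where $s=s_n\le1$ and $ns\to\infty$.*

Below, $o_P(n)$ refers to the distribution of the data.

**Theorem 2.** *Assume Condition 1 and $\kappa\to\kappa_0\in(0,\infty)$.*

(i) *For $H_0<k\le H-1$, $\ \log d_k=-(n/2)\psi(1/\kappa)+o_P(n)$.*

(ii) *For $H_0\le k\le H-2$, $\ \log u_k=-n/(2\kappa)+o_P(n)$. If $n^3s^2=o(p)$, this also holds for $k<H_0$.*

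(iii) *For $H_0<k\le H-1$, $\ \log\{\Pi(k)/\Pi(k-1)\}=(n/2)(\log\kappa-1)+o_P(n)$. For $k<H_0$, $\ n^{-1}\log\{\Pi(k)/\Pi(H_0)\}\to-\infty$ in probability.*

Part (i) shows that the exponent in Theorem 1 is attained in this regime, as can be seen by letting $x\downarrow1$ in (3). It also shows that deletion is exponentially rare when the spike lies above $2b/n$, since $\psi(1/\kappa_0)$ vanishes only at $\kappa_0=1$.

Part (iii) turns these rates into statements about mixing. If $\kappa_0<e$, the posterior concentrates at $H_0$. Unless $\kappa_0=1$, a chain started from $\Pi_{H-1}$ nevertheless stays at $H-1$ for exponentially long. If $\kappa_0>e$, the posterior concentrates at $H-1$. By (ii), (iii) and the equality in (2), a chain started from $\Pi_{H_0}$ then stays at $H_0$ for exponentially long, and reports the true dimension only because it has not mixed. As $H^*$ is invariant to relabelling, neither effect is due to label switching.

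### 3.2. Tuning the spike variance

The choice $\kappa=1$ removes the exponential barrier to deletion, but not the barrier to activation. The worse of the two exponents is
$$
\frac n2\max\{\psi(1/\kappa),\,1/\kappa\}.
$$
It is smallest at $\kappa=e$, where it equals $n/(2e)$. Theorem 3 extends this calculation to all spike variances up to the slab scale $b/a$, which includes the range recommended by Legramanti et al. (2020).

**Theorem 3.** *Assume Condition 1 with $H_0=1$ and $n^3s^2=o(p)$. Let $T$ be the first cycle at which $H^*=1$.*

(i) *For every deterministic sequence $\theta_\infty\in(0,b/a]$, there is a deterministic sequence $k\in\{0,H-1\}$ such that, for every $\varepsilon>0$, every loading-based sampler started from $\Pi_k$ satisfies*
$$
\mathrm{pr}\big[T\le\exp\{n/(2e)-\varepsilon n\}\mid y\big]\to0\quad\text{in probability}.
$$

(ii) *If $\theta_\infty=2eb/n$, the ideal sampler started from any $\Pi_k$ satisfies $E(T\mid y)\le\exp\{n/(2e)+o_P(n)\}$.*

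The assumptions hold, for example, with $s=1$ and $p=n^4$, or with $s=n^{-3/4}$ and $p=n^2$. In this model, neither retuning $\theta_\infty$ nor improving the updates at fixed $H^*$ can give a subexponential worst-case guarantee. By (ii), the constant $1/(2e)$ cannot be increased.

### 3.3. Updating the indicators given the factor scores

The obstruction comes from conditioning on the loadings. Let $\eta_{\cdot h}\in\Re^n$ contain the scores of factor $h$, and write
$$
\zeta_h=\theta_h^{1/2}\eta_{\cdot h},\qquad\xi_h=\theta_h^{-1/2}\lambda_h.
$$
A priori, $(\zeta_h\mid\theta_h)\sim N_n(0,\theta_hI)$, and $\xi_h$ is an independent standard Gaussian vector. The likelihood depends on these variables only through $\zeta_h\xi_h^{\mathrm T}$.

We define the *transposed update* as follows. First draw $\theta$ from its full conditional and form $(\zeta,\xi)$. Then redraw $(z,\theta)$ given $(\zeta,\xi,v)$, and transform back. The middle draw consists of steps 4 and 6 of Algorithm 1, with $(\lambda_h,p)$ replaced by $(\zeta_h,n)$. This update preserves $\Pi$. It is an instance of interweaving (Yu and Meng, 2011), with the scale moved to the factors as in Ghosh and Dunson (2009).

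**Proposition 1.** *Assume Condition 1 and $\kappa\to\kappa_0\in(0,e)$. With probability tending to one, a single transposed update*

(i) *leads from $\Pi_k$ to $H^*=H_0$, for every $k\ge H_0$;*

(ii) *leads from $\Pi_0$ to $H^*=H-1$, if $H_0\ge1$ and $n^2s=o(p)$.*

Thus, in the model of Theorem 3 with $0<\kappa_0<e$, the ideal sampler with step 4 replaced by the transposed update finds the true dimension within two cycles, with probability tending to one. This concerns the indicator update only. We do not bound the time that a practical algorithm needs to equilibrate at fixed $H^*$.

## Appendix

**Proof of Lemma 1.** Let $\nu_t$ be the law of the state after $t$ cycles, restricted to paths on which $H^*$ has not changed. Suppose that $\nu_t\le\Pi_k$, as is true for $t=0$. Then $\nu_t\le\Pi/\Pi(k)$, and this inequality is preserved by a cycle because $\Pi$ is invariant. Restricting to $H^*=k$ gives $\nu_{t+1}\le\Pi_k$. The probability that the first change occurs in any given cycle is therefore at most $d_k+u_k$. $\square$

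**Proof of Lemma 2.** The likelihood is symmetric in the columns. Hence both $q_km_kd_k$ and $q_{k-1}m_{k-1}u_{k-1}$ equal
$$
\sum_{h<H}\ \sum_{c_{-h}}E\left[\mathrm{pr}(c_{-h}\mid v)\int\frac{(1-\pi_h)f_*\;\pi_hf_\infty}{(1-\pi_h)f_*+\pi_hf_\infty}\,L_k\right],
$$
where the expectation is over the prior of $v$, and $c_{-h}$ ranges over the configurations of the other indicators with $k-1$ ones. The fraction is at most $\min\{(1-\pi_h)f_*,\pi_hf_\infty\}$. Summing and averaging the two weights gives $kq_k$ and $(H-k)q_{k-1}$, respectively. This proves (2) and the upper bound by a multiple of $O_k$. The fraction is also at least $\pi_h(1-\pi_h)\min(f_*,f_\infty)$, which gives the lower bound. $\square$

**Proof of Theorem 1.** Let $S(\cdot)\ge0$ be the density of the data given the rank-one term $\eta_{\cdot1}\lambda^{\mathrm T}$, with the other columns distributed as in the definition of $L_k$. Write $\lambda=r^{1/2}o$ with $\|o\|=1$. A change of variables gives
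$$
r^{n/2}L_k(r^{1/2}o)=(2\pi)^{-n/2}\int_{\Re^n}e^{-\|\zeta\|^2/(2r)}S(\zeta o^{\mathrm T})\,d\zeta,
$$
which is non-decreasing in $r$. Under the density $f_*L_k/m_k$, the density of $r$ is therefore a non-decreasing function times
$$
r^{(p-n)/2-1}(b+r/2)^{-N}.
$$
Under this last density, $B/X=b/(b+r/2)$ has the $\mathrm{Beta}(M,N-M)$ distribution. Hence, under $f_*L_k/m_k$, the variable $B/X$ is stochastically smaller than $W\sim\mathrm{Beta}(M,N-M)$.

Let $\mu=M/N\le w<1$, and write $W=G/(G+G')$ for independent gamma variables with shapes $M$ and $N-M$. Apply Markov's inequality to $\exp[t\{(1-w)G-wG'\}]$ with $t=(w-\mu)/\{w(1-w)\}$. This gives
$$
\mathrm{pr}(W\ge w)\le\Big(\frac w\mu\Big)^M\Big(\frac{1-w}{1-\mu}\Big)^{N-M}\le\exp\{-M\psi(w/\mu)\}.
$$
The final bound is trivial for $w\ge1$. Taking $w=B/(Nx)$ yields $\mathrm{pr}(X\le Nx)\le\exp[-M\psi\{B/(Mx)\}]$.

By (2), $d_k$ is at most the expectation of $\min\{k,(H-k)(q_{k-1}/q_k)R\}$ under $f_*L_k/m_k$. We use the first term of the minimum on $\{X\le Nx\}$. On the complement we use the second term, together with (1) and the monotonicity of $\psi$ on $[1,\infty)$. This proves (3).

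Given $H^*=H-1$, the variables $1-v_l$ are independent $\mathrm{Beta}(\alpha+H-l,1)$. A telescoping product then gives $E\{(1-\pi_h)^{-1}\mid H^*=H-1\}=(\alpha+H-1)/(\alpha+H-1-h)$, and so
$$
\frac{q_{H-2}}{q_{H-1}}=\sum_{h<H}E\Big(\frac{\pi_h}{1-\pi_h}\,\Big|\,H^*=H-1\Big)=\sum_{h<H}\frac h{\alpha+H-1-h}\le\frac{H^2}{2\alpha}.\qquad\square
$$

**Proof of Corollary 1.** We have $B/M\to1/\kappa_0$ and $B/N\to\gamma/\kappa_0$. The hypothesis is equivalent to $\psi(1/\kappa_0)>\gamma/\kappa_0$, so we can fix $x\in(1,1/\kappa_0)$ with $\psi(x)>\gamma/\kappa_0$. For $k=H-1$, both exponentials in (3) are then at most $e^{-3cn}$ for some $c>0$ and all large $n$. Their prefactors are $e^{o(n)}$, and Lemma 1 applies. $\square$

The remaining proofs use the parameterization of §3.3. Let $A=(\zeta_1,\ldots,\zeta_H)$, and let $y^{(j)}\in\Re^n$ collect the observations of variable $j$. After integrating out $\xi$ and $\Sigma$, the vectors $y^{(1)},\ldots,y^{(p)}$ are independent given $A$, with law
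$$
P_A=\int N_n(0,AA^{\mathrm T}+\sigma^2I)\,P_\sigma(d\sigma^2),\qquad P_\sigma=\mathrm{InvGa}(a_\sigma,b_\sigma).
$$
Let $\mathcal L(A)$ be the resulting likelihood, which is invariant under $A\mapsto AQ$ for orthogonal $Q$. As functions of $t=\|\zeta_h\|^2$, the Gaussian and slab densities of a column are
$$
g_\theta(t)=(2\pi\theta)^{-n/2}e^{-t/(2\theta)},\qquad g_*(t)=g_*(0)\{1+t/(2b)\}^{-M}.
$$
With $g_\infty=g_{\theta_\infty}$, Stirling's formula gives, uniformly in $\theta_\infty$,
$$
\frac{g_*(0)}{g_\infty(0)}=\frac{\Gamma(M)}{\Gamma(a)B^{n/2}}=\exp\Big\{\frac n2(\log\kappa-1)+O(\log n)\Big\}.\tag{A1}
$$

Fix $c_0,C_0>0$. Let $\mathcal F$ be the class of densities $F(A)=\prod_hg_{(h)}(\|\zeta_h\|^2)$ in which each factor is either $g_*$ or some $g_\theta$ with $c_0/n\le\theta\le C_0$. Call $F$ *rich* if at least $H_0$ of its factors are $g_*$. We have $m_k=\int\mathcal LF_k$, where $F_k$ has $k$ factors $g_*$ and $H-k$ factors $g_\infty$. Let $\ell_1\ge\cdots\ge\ell_H$ be the eigenvalues of $A^{\mathrm T}A$.

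The next lemma applies the testing argument of Schwartz (1965) and Ghosal et al. (2000), treating the $p$ variables as the sample.

**Lemma A1.** *Assume Condition 1 and fix $\varepsilon\in(0,1/4)$. There are $c>0$ and a set $U$, depending on the true scores and invariant under $A\mapsto AQ$, such that the following hold with probability tending to one. On $U$,*
$$
ns/2\le\ell_h\le2ns\quad(h\le H_0),\qquad\ell_h\le\varepsilon\quad(h>H_0).
$$
*For all $F\in\mathcal F$ and all rich $F'\in\mathcal F$,*
$$
\int_{U^c}\mathcal LF\le e^{-cp}\int_U\mathcal LF'.
$$
*If $n^2s=o(p)$, then $F'$ need not be rich.*

**Proof.** Condition on the $n\times H_0$ matrix $\eta_0$ of true scores. The $y^{(j)}$ are then independent with law $P_{A_0}$, where $A_0=(s^{1/2}\eta_0,0)$. With probability tending to one, the $H_0$ nonzero eigenvalues of $G_0=A_0A_0^{\mathrm T}$ lie in $[3ns/4,5ns/4]$. Put $G=AA^{\mathrm T}$ and $D=(I+G_0)^{-1/2}$, and define
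$$
U=\{A:\|D(G-G_0)D\|_{\mathrm{op}}\le\varepsilon\}.
$$
On $U$ we have $(1-\varepsilon)G_0-\varepsilon I\preceq G\preceq(1+\varepsilon)G_0+\varepsilon I$, which gives the eigenvalue bounds for large $n$.

Take a $1/4$-net of the unit sphere of $\Re^n$ with at most $9^n$ points, and let $\mathcal N$ be its image under $D$. Every $w\in\mathcal N$ satisfies $\|w\|\le1$ and $w^{\mathrm T}G_0w\le1$. For each $A\notin U$, some $w\in\mathcal N$ has $|w^{\mathrm T}(G-G_0)w|>\varepsilon/2$. Since
$$
E_A\cos(w^{\mathrm T}y^{(j)})=e^{-w^{\mathrm T}Gw/2}\int e^{-\sigma^2\|w\|^2/2}P_\sigma(d\sigma^2),
$$
the expectations under $A$ and $A_0$ then differ by at least
$$
\Delta=e^{-1/2}(1-e^{-\varepsilon/4})\int e^{-\sigma^2/2}P_\sigma(d\sigma^2).
$$

Reject $A_0$ if, for some $w\in\mathcal N$, the average of $\cos(w^{\mathrm T}y^{(j)})$ over $j$ differs from its expectation under $A_0$ by more than $\Delta/2$. By Hoeffding's inequality, the type I error is at most $2\cdot9^ne^{-p\Delta^2/8}\to0$. The type II error is at most $2e^{-p\Delta^2/8}$ for every $A\notin U$. Let $F_*$ be the density with all factors equal to $g_*$. Fubini's theorem and Markov's inequality give, with probability tending to one,
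$$
\int_{U^c}\frac{\mathcal L(A)}{\mathcal L(A_0)}F_*(A)\,dA\le e^{-p\Delta^2/9}.\tag{A2}
$$
Applying (1) in dimension $n$, with $\theta$ in place of $\theta_\infty$, shows that $F\le e^{O(n)}F_*$ for all $F\in\mathcal F$.

For the lower bound, let $V=\{A:\|A-A_0\|_F\le1/n\}$, whose volume is $e^{-O(n\log n)}$. On $V$ we have $\|G-G_0\|_F=O(n^{-1/2})$, so $V\subset U$ for large $n$. By convexity and the Gaussian formula for the symmetrized Kullback–Leibler divergence,
$$
\mathrm{KL}(P_{A_0},P_A)\le\tfrac12\|G-G_0\|_F^2\int\sigma^{-4}P_\sigma(d\sigma^2)=O(1/n)\qquad(A\in V).
$$
The negative part of $\log\{\mathcal L(A_0)/\mathcal L(A)\}$ has expectation at most one, so its positive part has expectation $O(p/n)$. Jensen's inequality over $V$, followed by Markov's inequality, gives $\int_V\mathcal L(A)\,dA\ge e^{-o_P(p)}\mathcal L(A_0)$.

If $F'$ is rich, permute the columns so that its first $H_0$ factors are $g_*$. Then $F'\ge e^{-O(n\log n)}$ on $V$. For arbitrary $F'\in\mathcal F$, we have $F'\ge e^{-O(n\log n+n^2s)}$ on $V$. Under the respective assumptions these exponents are $o(p)$, and comparison with (A2) completes the proof. $\square$

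For a product $F$, define $F^\sharp(A)=\max_\varsigma\prod_hg_{(h)}(\ell_{\varsigma(h)})$, where the maximum is over permutations.

**Lemma A2.** *If all the factors of $F$ are log-convex, then $F\le F^\sharp$. In the setting of Lemma A1, there is a constant $C$ such that, for all $F\in\mathcal F$,*
$$
n^{-C}\int_U\mathcal LF^\sharp\le\int_U\mathcal LF\le\int_U\mathcal LF^\sharp.
$$

**Proof.** By Schur's theorem, the diagonal of $A^{\mathrm T}A$ is a convex combination of the permutations of $(\ell_1,\ldots,\ell_H)$. Convexity gives $F\le F^\sharp$, and both $g_*$ and $g_\theta$ are log-convex.

For the lower bound, invariance allows us to replace $F(A)$ in the integral by the Haar average of $F(AQ)$. Some orthogonal $Q_0$ satisfies $F(AQ_0)=F^\sharp(A)$. If $\|Q-Q_0\|_{\mathrm{op}}\le n^{-2}$, each squared column norm changes by $O(1/n)$, because $\ell_1\le2n$. Each $\log g_{(h)}$ has Lipschitz constant $O(n)$, so $\log F$ changes by $O(1)$. Since $H$ is fixed, this set of matrices $Q$ has Haar measure at least a fixed power of $1/n$. $\square$

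**Proof of Theorem 2.** We first prove (iii). Let $F\in\mathcal F$ be rich, with its first $H_0$ factors equal to $g_*$ and all its Gaussian variances of order $1/n$. Consider the normalized factors $g_{(h)}(t)/g_{(h)}(0)$. They are at most one, and they are at least $e^{-O(\varepsilon n)}$ for $t\le\varepsilon$. For $t\ge ns/2$ they are at most $g_*(t)/g_*(0)$, because $ns\to\infty$. Therefore, on $U$,
$$
F^\sharp(A)=e^{O(\varepsilon n)}\prod_{h\le H_0}g_*(\ell_h)\prod_{h>H_0}g_{(h)}(0),
$$
where the implied constant does not depend on $\varepsilon$. Lemmas A1 and A2 give
$$
\int\mathcal LF=e^{O(\varepsilon n)}Z\prod_{h>H_0}g_{(h)}(0),\tag{A3}
$$
with $Z$ not depending on $F$. As $\varepsilon$ is arbitrary, (A1) and (A3) prove the first claim in (iii).

If $k<H_0$, every permutation in $F_k^\sharp$ assigns an eigenvalue of at least $ns/2$ to a factor $g_\infty$. Hence, on $U$,
$$
F_k^\sharp/F_{H_0}^\sharp\le\exp\{-ns/(4\theta_\infty)+O(n\log(ns))\}.
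$$
The exponent divided by $n$ tends to $-\infty$. The contribution of $U^c$ to $m_k$ is at most $e^{-cp}m_{H_0}$, and the second claim follows.

We next show that
$$
O_k=m_{k-1}\exp\{-B+o_P(n)\}\tag{A4}
$$
for $k>H_0$, and for all $k\ge1$ if $n^3s^2=o(p)$. By (1) and $\log p=o(n)$, we have $\sup R\le e^{B+o(n)}$. Thus $\min(f_*,f_\infty)\ge e^{-B-o(n)}f_\infty$, which gives the lower bound in (A4).

For the upper bound, choose $\delta\to0$ with $p\delta^2/n\to\infty$. When $n^3s^2=o(p)$, choose it so that also $\delta ns\to0$. Let
$$
\tau=\|\lambda\|^2/(p\theta_\infty),\qquad\mathcal I=[(1-2\delta)\theta_\infty,(1+2\delta)\theta_\infty],\qquad m_k(\theta)=\int f_\theta L_k.
$$
If $\tau\ge1+\delta$, comparing the two Gaussian densities gives
$$
f_\infty\le e^{-p\psi(1+\delta)/2}f_{(1+\delta)\theta_\infty}\le e^{-p\delta^2/6}f_{(1+\delta)\theta_\infty}.
$$
The same bound holds with $1-\delta$ in place of $1+\delta$ when $\tau\le1-\delta$.

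Suppose now that $|\tau-1|<\delta$. Under the slab, $\theta/\theta_\infty$ given $\lambda$ is distributed as $X$ divided by a $\mathrm{Ga}(N,1)$ variable. Here $X/N=\tau+O(n/p)$, and the gamma variable has relative standard deviation $N^{-1/2}$. Both $n/p$ and $N^{-1/2}$ are $o(\delta)$. Hence $\theta\in\mathcal I$ with conditional probability at least $1/2$ for large $n$, which means that $f_*\le2\int_{\mathcal I}f_\theta P_0(d\theta)$. Combining the three regions,
$$
O_k\le2\{P_0(\mathcal I)+e^{-p\delta^2/6}\}\sup_{\theta\in\mathcal I}m_k(\theta)\le e^{-B+o(n)}\sup_{\theta\in\mathcal I}m_k(\theta).
$$
The last step uses $P_0(\mathcal I)\le\mathrm{pr}\{\mathrm{Ga}(a,1)\ge B/(1+2\delta)\}$.

It remains to compare $m_k(\theta)$ with $m_k(\theta_\infty)=m_{k-1}$. We have $m_k(\theta)=\int\mathcal LF$, where $F$ is obtained from $F_{k-1}$ by replacing one factor $g_\infty$ with $g_\theta$. If $k>H_0$, this density is rich. Then (A3) gives $m_k(\theta)/m_{k-1}=e^{O(\varepsilon n)}(\theta_\infty/\theta)^{n/2}$, whose supremum over $\mathcal I$ is $e^{o_P(n)}$ because $\varepsilon$ is arbitrary.

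If $k\le H_0$, all squared column norms on $U$ are at most $2ns$. On $U$ we therefore have $F/F_{k-1}\le\exp\{O(\delta n+\delta n^2s)\}=e^{o(n)}$. Since $n^3s^2=o(p)$ implies $n^2s=o(p)$, Lemma A1 bounds the contribution of $U^c$ by $e^{-cp}m_{k-1}$. This proves (A4).

Lemma 2 and (A4) give (ii), because $B=n/(2\kappa)$. Finally, $d_k=u_{k-1}\Pi(k-1)/\Pi(k)$. For $k>H_0$ its logarithm is
$$
-\frac n{2\kappa}-\frac n2(\log\kappa-1)+o_P(n)=-\frac n2\psi(1/\kappa)+o_P(n),
$$
which is (i). $\square$

**Proof of Theorem 3.** For (i), choose $k=0$ when $1/4\le\kappa\le e$, and $k=H-1$ otherwise. By Lemma 1, it suffices to show that $d_k+u_k\le\exp\{-n/(2e)+o_P(n)\}$. Passing to subsequences, we may assume that $k$ is constant and that $\kappa\to\kappa_0\in[0,\infty]$.

If $0<\kappa_0<\infty$, the bound follows from Theorem 2. Indeed, $1/\kappa\ge1/e$ for $\kappa\le e$, while $\psi(1/\kappa)\ge1/e$ both for $\kappa\ge e$ and for $\kappa\le1/4$.

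If $\kappa_0=0$, apply Theorem 1 with $x=2+4B/N$. Then $B/(Mx)\to\infty$, and $N\psi(x)\ge N(x/2-1)=2B$. Since $B/n\to\infty$, we obtain $n^{-1}\log d_{H-1}\to-\infty$.

If $\kappa_0=\infty$, note that $F_{H-2}$ has two Gaussian factors, whereas on $U$ only one eigenvalue exceeds $\varepsilon$. In the maximizing permutation, some factor $g_\infty$ is therefore evaluated at a point $t\le\varepsilon$. By (A1), replacing it with $g_*$ multiplies the product by at least $\exp\{(n/2)\log\kappa-O(n)\}$. Both densities belong to $\mathcal F$ for suitable $c_0,C_0$, because $\theta_\infty\le b/a$. Lemmas A1 and A2 give
$$
m_{H-2}/m_{H-1}\le\exp\{-(n/2)\log\kappa+O(n)\}+e^{-cp}.
$$
By (2), $d_{H-1}\le(q_{H-2}/q_{H-1})m_{H-2}/m_{H-1}$, so $n^{-1}\log d_{H-1}\to-\infty$ in probability. This proves (i).

For (ii), we have $B=n/(2e)$. Under the ideal sampler, $H^*$ is a Markov chain. Its transition matrix $K$ is reversible with respect to $\Pi(\cdot)$, because step 4 is a Gibbs update. Theorem 2 and (2) show that $d_k+u_k\le e^{-B+o_P(n)}$ for every $k$.

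Take a state from $\Pi_k$ with $k\le H-2$, and consider its first inactive column. Step 4 activates this column with conditional probability at least $(1-\pi_{H-1})/\max(1,\sup R)$. Under $\Pi_k$, the law of $v$ is its prior law given $H^*=k$, so $1-\pi_{H-1}\ge1/n$ with probability tending to one. The probability that any other indicator changes is at most $d_k+u_k$. The updates are conditionally independent, and hence
$$
K(k,k+1)\ge e^{-B-o_P(n)}.
$$
Reversibility and Theorem 2(iii) give the same lower bound for $K(k,k-1)$ when $k\ge2$.

Thus every holding time has mean at most $e^{B+o_P(n)}$. Moreover, each jump from a level $k\ne1$ is a unit step towards 1 with probability at least $e^{-o_P(n)}$. Since $H$ is fixed, the expected number of jumps before $T$ is $e^{o_P(n)}$, which proves (ii). $\square$

**Proof of Proposition 1.** Put $t_h=\|\zeta_h\|^2$. For $h<H$, the transposed update sets $c_h=0$ with odds $\{\pi_h/(1-\pi_h)\}g_\infty(t_h)/g_*(t_h)$. The law of the first factor does not depend on $n$. By (A1) and $\kappa_0<e$, there is a fixed $\varepsilon'>0$ such that the second factor tends to infinity uniformly over $t_h\le\varepsilon'$. It tends to zero whenever $t_h\to\infty$.

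For (i), fix a configuration with $k\ge H_0$ active columns, so that $A$ has density proportional to $\mathcal LF$ for a rich $F$. By Lemma A1, we may restrict attention to $U$. We make three observations.

First, on $U$, Schur's theorem shows that the $H-H_0+1$ smallest $t_h$ sum to at least $\ell_{H_0}$ when $H_0\ge1$. Hence at least $H_0$ columns have $t_h\ge ns/(2H)$.

Second, for $t>\varepsilon'$,
$$
g_\infty(t)/g_\infty(0)\le e^{-\varepsilon'/(4\theta_\infty)}g_{2\theta_\infty}(t)/g_{2\theta_\infty}(0).
$$
By (A3), a given inactive column has $t_h>\varepsilon'$ with probability at most $\exp\{-\varepsilon'/(4\theta_\infty)+O(\varepsilon n)\}$.

Third, fix any $H_0+1$ active columns. For these columns, replace $\log g_*$ on $[0,\varepsilon']$ by its tangent at $\varepsilon'$. The modified factor is log-convex, non-increasing and at most $g_*$. By strict convexity, its value at zero is at most $e^{-c'n}g_*(0)$, where $c'>0$ does not depend on $\varepsilon$. Call the modified product $\tilde F$. Every permutation assigns an eigenvalue of at most $\varepsilon$ to a modified factor, so $\tilde F^\sharp\le e^{-c'n+O(\varepsilon n)}F^\sharp$ on $U$. When all the chosen columns have $t_h>\varepsilon'$, we have $F=\tilde F\le\tilde F^\sharp$. By Lemma A2, this event has probability at most $e^{-c'n+O(\varepsilon n)}$.

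Choose $\varepsilon$ small enough and take a union bound. With probability tending to one, exactly $H_0$ columns have $t_h\ge ns/(2H)$, none of them is the last column, and all the others have $t_h\le\varepsilon'$. The update then gives $H^*=H_0$.

For (ii), the law of $A$ under $\Pi_0$ is invariant under $A\mapsto AQ$. By Lemma A1, $\ell_1\ge ns/2$ with probability tending to one. Each $t_h$ is at least $\ell_1$ times the square of a coordinate of a uniform unit vector in $\Re^H$, so $t_h\to\infty$ in probability. Every column $h<H$ is therefore activated with probability tending to one. $\square$

## References

Frühwirth-Schnatter, S. (2023). Generalized cumulative shrinkage process priors with applications to sparse Bayesian factor analysis. *Phil. Trans. R. Soc. A*, 381:20220148.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.*, 28:500–531.

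Ghosh, J. and Dunson, D. B. (2009). Default prior distributions and efficient posterior computation in Bayesian factor analysis. *J. Comput. Graph. Statist.*, 18:306–320.

Grushanina, M. (2026). Weak factor recovery in sparse Bayesian factor models under exchangeable shrinkage process prior. arXiv:2610.40491.

Kowal, D. R. and Canale, A. (2023). Semiparametric functional factor models with Bayesian rank selection. *Bayesian Anal.*, 18:1161–1189.

Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Am. Math. Soc.*, 309:557–580.

Legramanti, S., Durante, D., and Dunson, D. B. (2020). Bayesian cumulative shrinkage for infinite factorizations. *Biometrika*, 107:745–752.

Ma, Y. and Liu, J. S. (2022). On posterior consistency of Bayesian factor models in high dimensions. *Bayesian Anal.*, 17:901–929.

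Scheipl, F., Fahrmeir, L., and Kneib, T. (2012). Spike-and-slab priors for function selection in structured additive regression models. *J. Am. Statist. Assoc.*, 107:1518–1532.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. verw. Gebiete*, 4:10–26.

Woodard, D. B. and Rosenthal, J. S. (2013). Convergence rate of Markov chain methods for genomic motif discovery. *Ann. Statist.*, 41:91–124.

Yang, Y., Wainwright, M. J., and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.*, 44:2497–2532.

Yu, Y. and Meng, X.-L. (2011). To center or not to center: that is not the question. An ancillarity–sufficiency interweaving strategy (ASIS) for boosting MCMC efficiency. *J. Comput. Graph. Statist.*, 20:531–570.
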